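# A short proof of the boundary limits of PCA in High Dimension, Low Sample Size asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the dimension $d$ grow while the sample size $n$ stays fixed, and let $m\le n$ population eigenvalues be proportional to $d$. Jung, Sen and Marron found the limits of the sample eigenvalues and eigenvectors in this boundary case, for $\rho$-mixing scores with bounded fourth moments and under mild conditions on the remaining eigenvalues. We give a short, self-contained proof of their theorem that uses no perturbation theory. A single $m\times n$ matrix is multiplied by its transpose in both orders. One product is exactly the scatter matrix of the leading scores, and the other is asymptotically diagonal. Every limit of the matrix therefore displays a spectral decomposition, which gives the eigenvalues and eigenvectors together. When ties or sign ambiguities leave the eigenvector formula undetermined, we prove it along subsequences, and an example shows that the whole sequence need not converge.

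*Keywords:* Principal component analysis, high dimension low sample size, spiked covariance model, $\rho$-mixing, strong inconsistency

## 1. Introduction

Principal component analysis (PCA) estimates the eigenvalues and eigenvectors of a covariance matrix by those of the sample covariance matrix. It is routinely applied to High Dimension, Low Sample Size (HDLSS) data, where the dimension $d$ far exceeds the sample size $n$. How much of the population structure does it recover there? When the leading variances are proportional to $d$, the answer is the main theorem of Jung, Sen and Marron [1, Theorem 2]. The purpose of this paper is to prove that theorem more simply.

Limits with $d\to\infty$ and $n$ fixed were developed in [2], [3] and [4]; for $d$ and $n$ growing proportionally, see [5] and [6]. For a spike of order $d^\alpha$, [4] showed under moment, mixing and sphericity conditions that the first sample direction is consistent if $\alpha>1$. If $\alpha<1$, it is *strongly inconsistent*, that is, asymptotically orthogonal to its target. The theorem of [1] treats $\alpha=1$, where the limits are random. They are expressed through the $n\times m$ matrix $\mathbf W$ of scaled scores of the $m$ spikes and the average noise variance $\tau^2$.

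The proof in [1] starts from a law of large numbers in [4], by which the scaled $n\times n$ dual covariance matrix tends to $\mathbf W\mathbf W'+\tau^2I_n$. It then uses continuity of eigenvalues and a cited theorem on the continuous choice of eigenvectors. A second duality leads from $\mathbf W\mathbf W'$ to $\mathbf W'\mathbf W$, and the result is substituted back into the formula for the sample directions. Recent work on related models uses similar tools. The same two reductions are made in [7], with distinct positive limiting eigenvalues assumed, and [8] and [9] control the eigenvalues by Weyl's inequality.

We work instead with the quantities whose limits are wanted. Let $L_d$ be the diagonal matrix of scaled sample eigenvalues. Let $B_d$ hold the inner products of the sample directions with the $m$ spike directions, weighted by the square roots of those eigenvalues. Under the assumptions of Section 3,

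$$
B_dB_d'=\mathbf W'\mathbf W,\qquad B_d'B_d=L_d-\tau^2I_n+o_p(1).
$$

By the second relation, any limit of $B_d$ has orthogonal columns. The first relation is then a spectral decomposition of $\mathbf W'\mathbf W$. This observation replaces both continuity theorems, the second duality and the back substitution. It needs neither an eigenvalue gap nor full rank of $\mathbf W$.

Two ingredients come from earlier work. The law of large numbers and its second moment proof are essentially those of [4, Theorem 1]; we include a complete proof. A version of the second relation appears in the closest work we know, by Gurdogan and Shkolnik [9, Eq. (18)], following [10]. They use it to estimate the Gram matrix of the inner products. What we add is its pairing with the first relation, which identifies the inner products themselves and the eigenvalues in one step.

Section 2 shows the idea for one spike, and Section 3 contains the theorem and its entire proof. Section 4 gives a geometric reading. The example with ties is in the appendix.

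## 2. The single spike model

Throughout, $X$ is a $d\times n$ matrix, $d>n$, whose columns are independent and identically distributed with mean zero. Their covariance matrix has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$ and orthonormal eigenvectors $u_1,\ldots,u_d$. The sample covariance matrix $S=n^{-1}XX'$ has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and orthonormal eigenvectors $\hat u_i$, chosen in any measurable way with $\hat u_i'u_i\ge0$. We put

$$
\ell_i=n\hat\lambda_i/d,\qquad i=1,\ldots,n.
$$

Dependence on $d$ is often suppressed, and $\Longrightarrow$ is convergence in distribution as $d\to\infty$.

**Theorem 1** ([1]). *Let the data be Gaussian, with $\lambda_1=\sigma^2d$ and $\lambda_2=\cdots=\lambda_d=\tau^2$, where $\sigma,\tau>0$ and $n$ are fixed. Then*

$$
(\ell_1,\ \hat u_1'u_1)\Longrightarrow\left(\sigma^2\chi_n^2+\tau^2,\ \sqrt{\frac{\sigma^2\chi_n^2}{\sigma^2\chi_n^2+\tau^2}}\right),
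$$

*with the same chi-squared variable throughout. For $2\le i\le n$, $\ell_i\to\tau^2$ and $\hat u_i'u_i\to0$ in probability.*

This is a special case of Theorem 2 below, and it shows the mechanism well. Here $B_d$ is the row of numbers $\beta_i=\sqrt{\ell_i}\,\hat u_i'u_1$, and the two relations read

$$
\sum_{i=1}^n\beta_i^2=\sigma^2\chi_n^2,\qquad \beta_i\beta_j=o_p(1)\ \ (i\ne j),\qquad \beta_i^2=\ell_i-\tau^2+o_p(1).
$$

The pairwise products vanish in the limit, so only one $\beta_i$ survives. It is the first, because the $\ell_i$ are ordered, and so $\beta_1^2$ takes the whole sum $\sigma^2\chi_n^2$. With $m$ spikes the numbers become orthogonal vectors in $\mathbb R^m$, of which at most $m$ survive.

## 3. Limits under the generalized spiked model

### 3.1. Eigenvalues and eigenvectors

Write $X=\sum_{k=1}^d\sqrt{\lambda_k}\,u_kZ_k'$, where $Z_k=(Z_{k1},\ldots,Z_{kn})'$ holds the standardized scores of the $k$th component. The scores of one observation are uncorrelated, with mean zero and variance one. The assumptions are those of [1].

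* **(c1)** The scores have fourth moments at most $M$, and are $\rho$-mixing under some ordering of $1,\ldots,d$. That is, there are numbers $\rho(h)\to0$ such that, within an observation and for every $j$, square-integrable functions of the scores in positions $\le j$ and in positions $\ge j+h$ have correlation at most $\rho(h)$ in absolute value. The ordering may depend on $d$, but $M$ and $\rho$ do not.
* **(c2)** For $j\le m$, $\lambda_j=\sigma_j^2d$ with fixed $\sigma_1\ge\cdots\ge\sigma_m>0$. The remaining eigenvalues satisfy
$$
\tau_d^2:=\frac1d\sum_{k>m}\lambda_k\to\tau^2\in[0,\infty),\qquad \sum_{k>m}p_k^2\to0,\quad\text{where } p_k:=\frac{\lambda_k}{d\tau_d^2}.
$$

The last requirement is the $\epsilon_{m+1}$-condition of [1]. It presupposes $\tau_d>0$, and it gives $p_*:=\max_{k>m}p_k\to0$.

Let $\mathbf W_d=[\sigma_1Z_1,\ldots,\sigma_mZ_m]$. In [1] this is treated as one random matrix $\mathbf W$ for all $d$. We need only $\mathbf W_d\Longrightarrow\mathbf W$. Let $\varphi_1\ge\cdots\ge\varphi_m$ be the eigenvalues of $\mathbf W'\mathbf W$. An *eigenbasis* is a choice of corresponding orthonormal eigenvectors $v_i=(v_{i1},\ldots,v_{im})'$ with the sign convention $v_{ii}\ge0$.

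**Theorem 2.** *Assume (c1), (c2) and $\mathbf W_d\Longrightarrow\mathbf W$, with $n\ge m\ge1$ fixed.*

*(i) Jointly in $i$,*

$$
d^{-1}n\hat\lambda_i\Longrightarrow\begin{cases}\varphi_i+\tau^2,& i\le m,\\ \tau^2,& m<i\le n.\end{cases}
$$

*(ii) Let $\varphi_m+\tau^2>0$ almost surely, which is automatic if $\tau>0$. Then, jointly with (i) and with $\mathbf W_d$,*

$$
\hat u_i'u_j\Longrightarrow v_{ij}\sqrt{\frac{\varphi_i}{\varphi_i+\tau^2}},\qquad i,j=1,\ldots,m, \tag{1}
$$

*whenever the right side is almost surely the same for all eigenbases. Without this uniqueness, every subsequence has a further subsequence along which the joint convergence holds for some random eigenbasis.*

*(iii) For all fixed $i\le n$ and $k>m$, $\hat u_i'u_k\to0$ in probability. In particular, $\hat u_{m+1},\ldots,\hat u_n$ are strongly inconsistent.*

The limit (1) is the expression $v_{ij}/\sqrt{1+\tau^2/\varphi_i}$ of [1]. The two provisos in (ii) are implicit there, since they say only that this expression is well defined: it does not involve $0/0$, and it does not depend on an unspecified choice of eigenvectors. Appendix A shows that, without uniqueness, $\hat u_1'u_1$ may have no limiting distribution at all.

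*Remark 1.* Both provisos hold if $\mathbf W$ has a density, as for Gaussian data. By absolute continuity it suffices to check this for independent standard normal entries. The Wishart matrix $\mathbf W'\mathbf W$ then has distinct positive eigenvalues almost surely [11, Ch. 3]. By rotation invariance, its eigenvectors almost surely have no zero coordinate.

*Remark 2.* We have made explicit that (c1) is uniform in $d$. This is the setting of [4, Theorem 1], on which [1] relies. Some uniformity is needed: for independent scores with $P(Z_{ks}\neq0)=2^{-k}$, only finitely many are nonzero, and the term $\tau^2$ disappears from (i).

Besides Slutsky's and the continuous mapping theorems, we use two textbook facts about random vectors [12, Ch. 1]. A tight sequence has a subsequence converging in distribution. If all its terms lie in a closed set, then the limit lies in that set almost surely.

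*Proof of Theorem 2.* We begin with the law of large numbers.

**Lemma 1.** *Under (c1) and (c2), $N:=\sum_{k>m}p_kZ_kZ_k'\to I_n$ in probability.*

*Proof.* The entry $N_{st}$ is the weighted average $\sum_kp_k\xi_k$ of $\xi_k=Z_{ks}Z_{kt}$. Here $E\xi_k=(I_n)_{st}$ and $E\xi_k^2\le M$, so $|\mathrm{Cov}(\xi_k,\xi_l)|\le M$. If $k$ and $l$ are at least $h\ge1$ positions apart, the bound improves to $M\rho(h)$. For $s=t$ this is mixing, and for $s\ne t$ the covariance is $(EZ_{k1}Z_{l1})^2=0$. For each $k$, fewer than $2h$ indices $l$ are closer than that, so

$$
\mathrm{Var}(N_{st})\le M\{2hp_*+\rho(h)\}.
$$

Let $d\to\infty$ and then $h\to\infty$. □

*The two products.* The singular value decomposition of $X$ gives an $n\times n$ orthogonal matrix $Q=[q_1,\ldots,q_n]$ with $\sqrt{\ell_i}\,\hat u_i=d^{-1/2}Xq_i$. In the basis $u_1,\ldots,u_d$ this reads

$$
\sqrt{\ell_i}\;\hat u_i'u_k=\sqrt{\lambda_k/d}\;Z_k'q_i. \tag{2}
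$$

Thus the $i$th column of $B_d:=\mathbf W_d'Q$ consists of the first $m$ coordinates of $\sqrt{\ell_i}\,\hat u_i$. The vectors $\sqrt{\ell_i}\,\hat u_i$ have Gram matrix $L_d=\mathrm{diag}(\ell_1,\ldots,\ell_n)$. Using $QQ'=I_n$, and splitting this Gram matrix into the coordinates $k\le m$ and $k>m$, we get

$$
B_dB_d'=\mathbf W_d'\mathbf W_d,\qquad L_d=B_d'B_d+\tau_d^2\,Q'NQ. \tag{3}
$$

In the Frobenius norm, $\|Q'NQ-I_n\|=\|N-I_n\|$. Hence $Q'NQ\to I_n$ in probability, however $Q$ depends on the data.

*Parts (i) and (ii).* Since $\|B_d\|=\|\mathbf W_d\|$, the pair $(\mathbf W_d,B_d)$ is tight. By (3), every subsequence therefore has a further subsequence along which

$$
(\mathbf W_d,\ B_d,\ L_d)\Longrightarrow(\mathbf W,\ B,\ B'B+\tau^2I_n) \tag{4}
$$

for some random $m\times n$ matrix $B=[b_1,\ldots,b_n]$. Closed conditions pass to the limit. So, almost surely, $BB'=\mathbf W'\mathbf W$, the matrix $B'B$ is diagonal with non-increasing diagonal entries, and $B_{ii}\ge0$ for $i\le m$.

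The $b_i$ are thus orthogonal vectors of non-increasing length in $\mathbb R^m$. It follows that $b_i=0$ for $i>m$, and that $b_i=\|b_i\|v_i$ for $i\le m$, with $v_1,\ldots,v_m$ orthonormal and $v_{ii}\ge0$. (Complete the basis if some of these $b_i$ vanish.) Then

$$
\mathbf W'\mathbf W=BB'=\sum_{i=1}^m\|b_i\|^2\,v_iv_i'
$$

is a spectral decomposition. Hence $\|b_i\|^2=\varphi_i$, and the $v_i$ form an eigenbasis.

The last component of (4) is now the limit in (i). The middle component says that $\sqrt{\ell_i}\,\hat u_i'u_j\Longrightarrow\sqrt{\varphi_i}\,v_{ij}$. Under the hypothesis of (ii), $\ell_i$ has a positive limit for $i\le m$, and division by $\sqrt{\ell_i}$ gives (1). A limit determined by $\mathbf W$ has the same law for every subsequence, so the whole sequence converges to it. This applies always to (i), and to (1) under uniqueness.

*Part (iii).* By (3), $\ell_i\ge\tau_d^2\,q_i'Nq_i$. By (2), $\ell_i(\hat u_i'u_k)^2\le\tau_d^2\,p_*\|Z_k\|^2$ for $k>m$. Therefore

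$$
(q_i'Nq_i)\,(\hat u_i'u_k)^2\le p_*\|Z_k\|^2 .
$$

The first factor tends to one in probability, and the right side has mean $np_*\to0$. □

### 3.2. Angles to the principal component space

Ties and signs do not affect the angle between a sample direction and the span of the spikes. Theorem 3 of [1] thus needs no uniqueness assumption.

**Corollary 1.** *Under the assumptions of Theorem 2, if $\varphi_m+\tau^2>0$ almost surely, then jointly for $i\le m$,*

$$
\cos\mathrm{Angle}\big(\hat u_i,\ \mathrm{span}\{u_1,\ldots,u_m\}\big)\Longrightarrow\sqrt{\frac{\varphi_i}{\varphi_i+\tau^2}}.
$$

*Proof.* The squared cosine is $\sum_{j\le m}(\hat u_i'u_j)^2$. Since $\|v_i\|=1$, its limit along each subsequence in Theorem 2(ii) is $\varphi_i/(\varphi_i+\tau^2)$, whichever eigenbasis occurs. □

## 4. Geometric reading of the proof

Split each column of $d^{-1/2}X$ into a signal part, lying in $\mathrm{span}\{u_1,\ldots,u_m\}$, and an orthogonal noise part, as in [1, Section 4]. By Lemma 1, the noise parts become mutually orthogonal with common length $\tau$. This is the geometric representation of [2], and it is preserved when the $n$ columns are recombined by any orthogonal matrix $Q$.

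PCA chooses $Q$ to make the full columns orthogonal. In the limit the noise parts are orthogonal already, so the signal parts must be orthogonal too. PCA of the data therefore performs PCA of the signal. For $i\le m$, the vector $\sqrt{\ell_i}\,\hat u_i$ becomes the hypotenuse of a right triangle with legs $\sqrt{\varphi_i}$ and $\tau$. Its squared length is the eigenvalue limit, and the cosine of its angle to the first leg is the factor multiplying $v_{ij}$ in (1).

## Appendix A. An example with tied eigenvalues

This example is not used in the proof. It shows that the subsequences in Theorem 2(ii) cannot be removed in general.

Take $n=m=2$, $\lambda_1=\lambda_2=d$, and $\lambda_k=1$ for $k>2$. Let all scores be independent, and let the entries of $Z_1$ and $Z_2$ be symmetric random signs. The other scores are symmetric random signs for odd $d$ and standard normal for even $d$. Then (c1) and (c2) hold with $\tau=1$, and $\mathbf W=[Z_1,Z_2]$ does not depend on $d$.

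The event $T=\{Z_1'Z_2=0\}$ has probability $1/2$. On $T$ we have $\varphi_1=\varphi_2=2$ and $d^{-1}X'X=2I_2+\tau_d^2N$. So $q_1$ is a leading eigenvector of the matrix $N$, which is independent of $\mathbf W$. By (2), $\hat u_1'u_1=|Z_1'q_1|/\sqrt{\ell_1}$.

For odd $d$, the diagonal entries of $N$ are equal. Its off-diagonal entry is the average of an odd number of signs, so it is nonzero and symmetrically distributed. On $T$, the vector $q_1$ is therefore parallel to $(1,1)'$ or to $(1,-1)'$ with equal probabilities. Exactly one of these is orthogonal to $Z_1$, so $P(\hat u_1'u_1=0)\ge1/4$. Any limiting distribution along odd $d$ has an atom at zero.

For even $d$, $N$ is a scaled Wishart matrix with identity covariance, so its leading direction is uniformly distributed. Given $T$, we obtain $\hat u_1'u_1\Longrightarrow\sqrt{2/3}\,|\cos\theta|$ with $\theta$ uniform on $[0,\pi]$. Off $T$ we have $Z_2=\pm Z_1$, so $\varphi_1=4$, $v_{11}=1/\sqrt2$, and Theorem 2 gives the limit $\sqrt{2/5}$. The limit along even $d$ thus has no atom at zero.

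Hence $\hat u_1'u_1$ does not converge in distribution, and no rule for choosing the eigenbasis makes (1) hold along the whole sequence.
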